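# A BREAK COSTS √τ: THE PRICE OF FORGETTING ONLY THE CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pool of frozen predictors often fails in one direction only: its consensus needs a new gain, while the relative weights of its models remain valid. We determine what each such break costs an online learner under squared loss. Let breaks occur at rate $\rho$, and let the pool's predictions take $\tau$ steps to decorrelate. With unlimited computation, the regret per break is $\Theta(\log(e/\rho))$, whatever $\tau$ and the size of the pool. In polynomial time, with a start-up cost nearly linear in the size of the pool, it is $\min\{\sqrt\tau,\rho^{-1/3}\}$. This is exact up to absolute constants when $\tau\ge\rho^{-2/3}$, and up to $\log^2(e/\rho)$ otherwise. The upper bounds allow arbitrary labels. The lower bound assumes the hardness of noisy $k$-XOR and covers every polynomial-time learner, even one that knows the distribution of the pool's predictions. Pools with the same Gram matrix can therefore have very different prices. The lower bound also applies to competing with the best time-varying covariance inflation of a Kalman filter.

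## 1 INTRODUCTION

When a lockdown lowers electricity demand, models trained on earlier years all overpredict together. Their common level is wrong, but what was learned about their differences may still be right. A forecaster that restarts discards this knowledge, and one that keeps everything reacts too slowly.

Anonymous (2026) build an adaptation layer, MELO, on this observation. Covariance inflation gives a short memory to the pool's consensus and a long memory to the contrasts between models. Their measured gains arise at breaks, which the consensus gain and the offset absorb. Their guarantee does not reflect this mechanism. It treats all directions alike, and it charges a sudden break as much as a gradual drift of the same size.

The mechanism suggests a much stronger guarantee. A learner should pay once for the $d$ contrast weights, and then only a logarithm each time the consensus breaks. Each of these two tasks is easy alone. Can an efficient learner do both at the sum of their costs?

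Under a standard hardness assumption it cannot. The price is set by how long the pool's predictions stay correlated in time, which the Gram matrix does not record.

**Findings.**

- On arbitrary streams, the optimal polynomial-time regret for $S$ consensus breaks in $T$ rounds is $\Theta(S^{2/3}T^{1/3})$, beyond a start-up term nearly linear in $d$. The statistical optimum is $\Theta(S\log(eT/S))$.
- If the pool decorrelates in $\tau\le(T/S)^{2/3}$ steps, the polynomial-time optimum falls to $S\sqrt\tau$, up to a squared logarithm of $T/S$.
- Any fixed polynomial start-up term still leaves a polynomial price per break.

## 2 RELATED WORK

**Switching and dynamic regret.** Our comparators form the partial structural change model of Bai & Perron (1998). Fixed share (Herbster & Warmuth, 1998) and restarted second-order learners (Hazan & Seshadhri, 2009) give regret $O(Sd\log T)$. Strongly convex losses allow switches to be charged coordinate by coordinate (Streeter & McMahan, 2010), but a regression loss is curved in only one direction. Path-length bounds have order $T^{1/3}P^{2/3}$ (Baby & Wang, 2021), with optimal dimension factor $d^{1/3}$ (Li et al., 2026). We remove the dimension factor when only the consensus moves, and show that efficient learners cannot improve this rate even against piecewise-constant paths.

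**Computational limits.** The closest work is Assos et al. (2026). Under hypergraph planted clique assumptions, they rule out regret additive in dimension and switches against a comparator that alternates between a few points. Ma et al. (2026) give low-degree lower bounds for drifting halfspaces, and Adil et al. (2026) study computational limits of robust regression with few samples. Here a single known coordinate switches, and the lower bound has matching algorithms.

**Borrowed ideas.** Deriving hardness of improper learning from random constraints follows Daniely et al. (2013) and Daniely (2016), who approximates parity by a polynomial. Our sharp approximation uses the structure of the Hadamard predicate (Samorodnitsky & Trevisan, 2009). Its three-bit case is the XOR principle of Feige (2002). One of our learners uses normalized maximum likelihood (Shtarkov, 1987), which Mourtada (2023) connects to the Wills functional. The other combines backfitting (Buja et al., 1989) with a total-variation analogue of the clipped residual of Huber (1964).

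## 3 CONSENSUS BREAKS AND THE PERSISTENCE OF A POOL

Rotate the pool's predictions into the eigenbasis of their Gram matrix and rescale. The first coordinate is the *consensus* $a_t\in[1/2,1]$. The others are the *contrasts* $x_t\in\mathbb R^d$, with $\|x_t\|_1\le1$. In round $t$ the learner sees $(a_t,x_t)$, predicts any $\hat y_t$, and then sees $y_t\in[-1,1]$. Clipping never increases the loss, so we take $\hat y_t\in[-1,1]$.

**Comparators.** A comparator has a gain path $m\in[-1,1]^T$ and fixed contrast weights $\beta\in[-1,1]^d$. A *break* is a round with $m_{t+1}\ne m_t$. Write

$$L_T(\hat y)=\sum_t(y_t-\hat y_t)^2,\qquad L_T(m,\beta)=\sum_t\big(y_t-m_ta_t-\langle\beta,x_t\rangle\big)^2 .$$

For $1\le S<T$, the regret $R_S$ is $L_T(\hat y)$ minus the least loss of a comparator with at most $S$ breaks. Put $\rho=S/T$ and $\Lambda=\log(e/\rho)$. For a finite sequence $f$, define the norm

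$$V(f)=|f_1|+\sum_i|f_{i+1}-f_i|\ \ge\ \|f\|_\infty .$$

**Persistence.** Let $\mathcal F_t$ contain the data and the learner's random choices through round $t$. A stream has *persistence* $\tau$ if, for all $t$, $u\in\mathbb R$ and $\beta\in\mathbb R^d$,

$$\mathbb E\big[(ua_t+\langle\beta,x_t\rangle)^2\mid\mathcal F_{t-\tau}\big]\ \ge\ \tfrac12\,\mathbb E\big[u^2a_t^2+\langle\beta,x_t\rangle^2\mid\mathcal F_{t-\tau}\big].\tag{1}$$

Seen from $\tau$ steps earlier, no contrast has uncentred correlation above $1/2$ with the consensus. The condition is akin to conditional excitation (Guo, 1990), but it puts no lower bound on the Gram eigenvalues. We write $\tau=\infty$ for an unrestricted stream.

Condition (1) holds for mixing pools. In the Gram eigenbasis, $\mathbb E[a_tx_t]=0$ under the stationary law. It is therefore enough that the conditional law of $(a_t,x_t)$ has density between $2/3$ and $4/3$ relative to that law.

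**The hardness assumption.** Draw a secret $s$ uniformly from $\{\pm1\}^n$. An *equation* is a uniform tuple of distinct indices $(i_1,\dots,i_k)$ with a sign $b$. In the *planted* case, $b=s_{i_1}\cdots s_{i_k}$ with probability $3/4$. In the *null* case, $b$ is uniform. Equations are independent given $s$.

**Assumption 1 (noisy $k$-XOR).** *For each fixed $k\ge3$, every randomized polynomial-time algorithm given $N=\lfloor n^{k/2-1/4}\rfloor$ equations distinguishes the two cases with advantage $o(1)$.*

The problem is also called sparse LPN (Feige, 2002; Alekhnovich, 2003). Known polynomial-time algorithms need about $n^{k/2}$ equations, and sum-of-squares lower bounds support this threshold (Kothari et al., 2017). Bangachev et al. (2024) review the evidence.

## 4 GUARANTEES AND THEIR LIMITS

Throughout, $C$ and $c$ are positive absolute constants. Polynomial-time learners may be randomized. In the lower bounds, the polynomial may depend on $\rho$ and $\tau$. Set

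$$\mu=\min\{\sqrt\tau,\ \rho^{-1/3}\}.$$

**Theorem 1 (the price of a break).**

*(a) Some learner has $R_S\le C(S\Lambda+d\log2T)$ on every stream. Every learner has $\mathbb ER_S\ge cS\Lambda$ on some stream of persistence 1.*

*(b) A polynomial-time learner satisfies, on every stream,*
$$\mathbb ER_S\le C\big(S\rho^{-1/3}+d\log2T\big).$$

*(c) A polynomial-time learner satisfies, on every stream of persistence $\tau$,*
$$\mathbb ER_S\le C\big(S\sqrt\tau\,\Lambda^2+\tau^{3/2}d\log^22T\big).$$

*(d) Suppose Assumption 1 holds. Fix $\rho\in(0,1)$ and $\tau\in\{1,2,\dots,\infty\}$. There are $\epsilon>0$ and a sequence of random streams of persistence $\tau$, with $d\to\infty$, $T\ge d^{1+\epsilon}$ and $S=\lfloor\rho T\rfloor$, on which every polynomial-time learner eventually has*
$$\mathbb ER_S\ \ge\ c\,S\mu .$$

On the streams of (d), the terms containing $d$ in (a)–(c) are $o(S)$. The bounds therefore match up to an absolute constant when $\tau\ge\rho^{-2/3}$, and up to $\Lambda^2$ otherwise. The learners use $S$ and $\tau$ as inputs. Aggregating over dyadic values removes both at an additive cost $O(\log\log T)$ (Vovk, 2001).

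A larger start-up allowance does not restore the logarithmic price.

**Theorem 2 (any polynomial start-up).** *Under Assumption 1, for every integer $A\ge1$, part (d) holds with $T\ge d^A$ and the lower bound $cS\mu^{1/(67A^2)}$.*

All proofs are completed in Appendix A.

## 5 A POOL ON WHICH BREAKS ARE EXPENSIVE

We need a signal that is hard to learn, yet is exactly linear in the contrasts except on rare occasions. The comparator will spend its breaks on those occasions.

### 5.1 Parity has half its degree, except rarely

A *$(k,w,B,\eta)$-gadget* is a random multilinear polynomial $P$ in $k$ signs, of degree at most $w$, with three properties:

- Its coefficients have mean zero.
- Their absolute values sum to at most the integer $B$.
- For every $\sigma\in\{\pm1\}^k$, $\Pr[P(\sigma)\ne\prod_u\sigma_u]\le\eta$.

We require finite support, with rational coefficients and probabilities.

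**Lemma 3.** *If $k=2^r-1\ge3$, there is a $\big(k,\frac{k-1}2,k,\frac1{k+1}\big)$-gadget.*

*Proof.* Index the signs by the nonzero $u\in\mathbb F_2^r$. Draw $\xi$ uniformly from $\mathbb F_2^r$ and put

$$P(\sigma)=-\sum_{v\ne0}(-1)^{\langle\xi,v\rangle}\prod_{u\ne0:\ \langle u,v\rangle=0}\sigma_u .$$

There are $k$ monomials, each of degree $(k-1)/2$ and with a uniform sign. Let $\chi=\prod_u\sigma_u$ and $\zeta=\sum_{u:\sigma_u=-1}u$. Since $\prod_{\langle u,v\rangle=1}\sigma_u=(-1)^{\langle\zeta,v\rangle}$, the monomial for $v$ equals $\chi(-1)^{\langle\zeta,v\rangle}$. Summing the characters gives

$$P(\sigma)=\chi\cdot\big(1-(k+1)\mathbf 1[\xi=\zeta]\big).\qquad\square$$

The degree is just below $k/2$, so Assumption 1 supplies polynomially more equations than there are monomials of that degree. The error has probability about $1/k$ and size only about $k$. This last relation makes the lower bound sharp.

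### 5.2 From equations to a stream

Given a gadget, set

$$\alpha=\frac1{4B},\qquad \nu=\frac1{\lceil3\eta/(\rho B^2)\rceil}.$$

Index the contrasts by subsets of $[n]$ of size at most $w$, so $d\le(n+1)^w$. Each equation $(i_1,\dots,i_k;b)$ produces a block of $B^2$ rounds with $a_t=1$. Thus $T=B^2N$.

With probability $1-\nu$ the block is blank, with $x_t=0$ and $y_t=0$. Otherwise, draw $P$ afresh. Place its coefficient of $\prod_{u\in I}\sigma_u$, divided by $B$, in coordinate $\{i_u:u\in I\}$. Hold this contrast vector fixed through the block, and draw the labels as independent signs with mean $\alpha b$.

Each block's contrast vector has mean zero and is independent of earlier blocks. The stream therefore has persistence $B^2$. The law of its features does not depend on the secret.

## 6 WHY THE PRICE IS A SQUARE ROOT

**One break hides many blocks of signal.** A signal of size $1/\sqrt\tau$ is worth a constant amount of loss over a block of length $\tau$, and it is too weak to estimate within that block. It must be learned across blocks. One block on which the linear predictor is of order 1 with the wrong sign cancels the correlation from $\sqrt\tau$ ordinary blocks. The comparator repairs that block with two breaks. Once $\sqrt\tau$ reaches $\rho^{-1/3}$, such blocks fill the stream and the price stops growing.

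**The Gram spectrum does not determine the price.** Take the gadget of Lemma 3 and keep the $d=\binom nw$ coordinates it uses. The stream comes from a pool of $2d$ predictors $1\pm x_{t,I}$ of the target $1+y_t$. Its Gram matrix has top eigenvalue $2d$, with the uniform eigenvector, followed by $d$ eigenvalues $2\nu/(kd)$. The consensus thus dominates, as in the pools of Anonymous (2026). Redrawing the contrasts every round preserves this matrix and gives $\tau=1$. The price per break then drops to $O(\Lambda^2)$.

**A changing inflation is hard to track.** MELO hedges over filters with fixed inflation. VIKING (de Vilmarest & Wintenberger, 2024) and Abélès et al. (2024) instead let the noise level of a filter change. Consider the filter on $z_t=(1,x_t/T)$ with $w_1=0$, $\Sigma_1=T^2I$, $\tilde y_t=\langle w_t,z_t\rangle$ and

$$s_t=1+z_t^\top\Sigma_tz_t,\qquad w_{t+1}=w_t+\frac{\Sigma_tz_t}{s_t}(y_t-\tilde y_t),\qquad \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tz_tz_t^\top\Sigma_t}{s_t}+\varepsilon_tI.$$

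Clip its predictions, and allow every schedule $\varepsilon\in\{0,1\}^T$ with at most $S$ ones. Aggregating all these schedules has regret $O(S\Lambda)$.

**Corollary 4.** *Under Assumption 1, for every small enough $\rho$, on the streams of Theorem 1(d) with $\tau=\infty$, every polynomial-time learner eventually has expected regret at least $cS\rho^{-1/3}$ against the best schedule.*

## 7 CONCLUSION

Forgetting the consensus while keeping the contrasts costs a logarithm per break statistically, and about $\min\{\sqrt\tau,\rho^{-1/3}\}$ per break in polynomial time. On persistent pools, an efficient learner can do no better in the worst case than treat breaks as drift.

The result has limits. The lower bounds are conditional and use very large pools; for a handful of models, restarting is cheap. The sharp exponent is proved against start-up terms $d^{1+o(1)}$. Against larger polynomials, Theorem 2 gives a smaller exponent and the best one is open. A factor $\Lambda^2$ remains for small $\tau$. The learners rely on log-concave sampling and are not designed for practical speed.

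## REFERENCES

B. Abélès, J. de Vilmarest, O. Wintenberger. Adaptive time series forecasting with Markovian variance switching. arXiv:2402.14684, 2024.

D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

Anonymous. Consensus forgets first: Online adaptation of frozen predictors. Under review, 2026.

A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.

J. Bai, P. Perron. Estimating and testing linear models with multiple structural changes. *Econometrica*, 1998.

K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

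A. Buja, T. Hastie, R. Tibshirani. Linear smoothers and additive models. *Annals of Statistics*, 1989.

A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

J. de Vilmarest, O. Wintenberger. Viking: Variational Bayesian variance tracking. *Statistical Inference for Stochastic Processes*, 2024.

U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

L. Guo. Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence. *IEEE Transactions on Automatic Control*, 1990.

E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

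M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

L. Lovász, S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

M. Ma, G. Cao, J. Diakonikolas, I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

A. Samorodnitsky, L. Trevisan. Gowers uniformity, influence of variables, and PCPs. *SIAM Journal on Computing*, 2009.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

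M. Streeter, H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

R. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 1996.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

## A PROOFS

### A.1 The reduction

**Lemma A.1.** *Suppose Assumption 1 holds and a gadget has $B\le\mu$ and $1/\eta\le2B$. The planted stream of Section 5.2 has persistence $\tau$. It has a comparator $(m^*,\beta^*)$ with at most $\lfloor\rho T\rfloor$ breaks, with probability $1-o(1)$, such that every polynomial-time learner satisfies*

$$\mathbb E\big[L_T(\hat y)-L_T(m^*,\beta^*)\big]\ \ge\ \Big(\frac1{512\eta}-o(1)\Big)\rho T .$$

*The same bound holds for $\mathbb ER_S$.*

*Proof.* Persistence follows from $B^2\le\tau$. Since $\rho B^3\le1$, we have $3\eta/(\rho B^2)\ge1$, and so

$$\frac{\rho B^2}{6\eta}\le\nu\le\frac{\rho B^2}{3\eta}.\tag{2}$$

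*The comparator.* Put $\beta^*_I=\frac18\prod_{i\in I}s_i$. In a non-blank block, let $\sigma_u=s_{i_u}$ and $\chi=\prod_u\sigma_u$. Then $\langle\beta^*,x_t\rangle=P(\sigma)/(8B)$. Set

$$m_t^*=\frac{\chi-P(\sigma)}{8B}\in[-\tfrac14,\tfrac14]$$

in that block, and $m_t^*=0$ in blank blocks.

In non-blank blocks the comparator predicts $\alpha\chi/2$, which is the mean of the label given $\chi$. Its expected total loss is therefore $\nu T(1-\alpha^2/4)$.

Given the secret and the equations, the blocks have $m^*\ne0$ independently, each with probability at most $\nu\eta$. Each such block causes at most two breaks. By (2), $2\nu\eta N\le2\rho T/3$. Chebyshev's inequality gives the claim on the number of breaks.

*The null case.* Here $b$ is uniform and independent of the features and of earlier blocks. Let $p_\pm$ be the laws of the first $j$ labels of a non-blank block given $b=\pm1$. Summing over label sequences,

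$$\mathbb E\big[\mathbb E[b\mid y_{1:j}]^2\big]=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2-2(1-\alpha^2)^{j/2}\le2j\alpha^2 .$$

Any prediction of the next label has expected loss at least $1-2j\alpha^4$. The average over $0\le j<B^2$ is at least $1-B^2\alpha^4=1-\alpha^2/16$. Every learner thus has expected loss at least $\nu T(1-\alpha^2/16)$.

*The planted case.* Given the equations, build the stream, run the learner, and accept with probability $L_T(\hat y)/(4T)$. This takes polynomial time. By Assumption 1, the learner's expected losses in the two cases differ by $o(T)$. Its expected excess loss in the planted case is at least

$$\tfrac3{16}\nu\alpha^2T-o(T)=\frac{3\nu T}{256B^2}-o(T)\ \ge\ \frac{\rho T}{512\eta}-o(T).$$

Finally, $R_S\ge-T$ always, and the excess loss is at most $4T$. The event of too many breaks therefore lowers the bound on $\mathbb ER_S$ by $o(T)$. □

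### A.2 Proofs of Theorem 1(d) and Theorem 2

*Theorem 1(d).* If $\mu<3$, the lower bound of part (a), proved below for all $d$ and $T$, suffices. Otherwise take the largest $k=2^r-1\le\mu$. Lemma 3 gives $B=k$ and $1/\eta=k+1\ge\mu/2$, so Lemma A.1 yields the regret bound. Since $d\le(n+1)^{(k-1)/2}$ and $T\ge N$, we have $T\ge d^{1+1/(4k)}$ for large $n$. □

*Theorem 2.* Let $k$ be the largest positive multiple of $8A$ with $2^{3k}\le\mu$. If there is none, then $\mu^{1/(67A^2)}\le2$ and part (a) suffices. Put $w=k/(4A)$, $j_0=(k-w)/2$, and

$$p(j)=(-1)^{j_0}\sum_{i=0}^w(-2)^i\binom{j-j_0}{i}.$$

By the binomial theorem, $p(j)=(-1)^j$ for integers with $|j-k/2|\le w/2$. Draw uniform signs $\xi_1,\dots,\xi_k$, and let $P$ be the multilinear form of

$$\Big(\prod_u\xi_u\Big)\,p\Big(\sum_u\frac{1-\xi_u\sigma_u}2\Big).$$

Its degree is at most $w<k$. Each coefficient is thus a multiple of a nonempty product of the $\xi_u$, and has mean zero. By Hoeffding's inequality, $P$ differs from parity with probability at most $\eta=2e^{-k/(32A^2)}$.

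On $\{0,\dots,k\}$ we have $|p|\le2^{k+2w+1}$. By Parseval and Cauchy–Schwarz, the absolute coefficients of $P$ sum to at most $2^{k/2}2^{k+2w+1}\le2^{3k}=:B$.

Lemma A.1 applies. Maximality of $k$ gives $1/\eta\ge\mu^{1/(67A^2)}/3$. Also $T\ge\lfloor n^{2Aw-1/4}\rfloor\ge d^A$ for large $n$. □

### A.3 From densities to predictions

**Lemma A.2.** *Let $G:\mathbb R\to(0,\infty)$ be log-convex, with $\mathbb EG(g)=1$ for standard normal $g$. Let $p$ be $\frac32\log\frac{G(1/3)}{G(-1/3)}$ clipped to $[-\frac13,\frac13]$. Then*

$$G(y)e^{-y^2/2}\le e^{-(y-p)^2/2}\qquad\text{for }|y|\le\tfrac13 .$$

*Proof.* The function $F(y)=G(y)e^{-py+p^2/2}$ is convex, and $\mathbb EF(p+g)=1$. We must show that $F\le1$ on $[-\frac13,\frac13]$.

Let $Y,Y'\in\{\pm\frac13\}$ be independent with mean $p$, and let $\xi$ be a uniform sign. The map $t\mapsto\mathbb EF(p+t\xi)$ is convex and even, hence nondecreasing for $t\ge0$. The variable $Y-Y'$ is symmetric, and $|Y-Y'|\le\frac23\le\mathbb E|g|$. Jensen's inequality gives

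$$\mathbb EF(Y)\le\mathbb EF(p+Y-Y')\le\mathbb EF(p+\xi\,\mathbb E|g|)\le\mathbb EF(p+g)=1 .$$

If $|p|<\frac13$, then $F(\frac13)=F(-\frac13)$, so both are at most 1. Otherwise $Y=p$, and $F(-p)\le F(p)\le1$. Convexity extends the bound to the interval. □

We use the lemma as follows. Suppose $Z_t(\cdot)$ is known before $y_t$, and write $Z_t=Z_t(y_t/3)$. Suppose $G_t(y)=e^{y^2/2}Z_t(y)/Z_{t-1}$ satisfies the hypotheses of the lemma. Multiplying its conclusions over $t$ shows that

$$\hat y_t=\operatorname{clip}_{[-1,1]}\Big(\frac92\log\frac{Z_t(1/3)}{Z_t(-1/3)}\Big)\quad\text{satisfies}\quad L_T(\hat y)\le18\log\frac{Z_0}{Z_T}.\tag{3}$$

We also use the Gaussian integral: for $\theta\sim\mathcal N(0,I)$,

$$-2\log\mathbb Ee^{-\|u-X\theta\|^2/2}=\min_\theta\big\{\|u-X\theta\|^2+\|\theta\|^2\big\}+\log\det(I+X^\top X).\tag{4}$$

*Proof of Theorem 1(a).* Draw $S$ cut points uniformly. Give the $S+1$ gains and the $d$ weights independent standard normal priors, and let $f_t$ be the resulting prediction. Take $Z_t=\mathbb E\exp(-\frac12\sum_{i\le t}(y_i/3-f_i)^2)$.

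Each $G_t$ is a mixture of functions $e^{yf-f^2/2}$, so (3) applies. Keep only the comparator's cut points, padded to $S$ if necessary, and apply (4) and Hadamard's inequality. With segment lengths $n_j$,

$$R_S\le18\log\binom{T-1}S+S+1+d+9\sum_j\log(1+n_j)+9d\log(1+T).$$

Concavity of the logarithm gives the upper bound.

For the lower bound take $a_t=1$, $x_t=0$, and $S$ segments of length at least $\lfloor T/S\rfloor$. In each, draw $m$ uniformly from $[-1,1]$ and labels as independent signs with mean $m$. After $j$ labels, the expected posterior variance of $m$ is $2/(3(j+2))$. This bounds the next expected excess loss from below. Summing gives $cS\Lambda$. □

### A.4 A learner for arbitrary streams

**Proposition A.3.** *For each integer $1\le h\le T$, some learner satisfies, for every comparator,*

$$L_T(\hat y)-L_T(m,\beta)\le108\lceil T/h\rceil+30\sqrt h\,V(m)+\|\beta\|^2+9\log\det\Big(I+\sum_tx_tx_t^\top\Big)+6 .$$

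*Its predictions can be approximated in randomized polynomial time, with any inverse-polynomial error and failure probability.*

With $S$ breaks, $V(m)\le3S$. The log-determinant is at most $d\log(1+T)$. Taking $h=\lceil\rho^{-2/3}\rceil$ proves Theorem 1(b).

The learner replaces the count of breaks by the convex penalty $V$. For integers $J,H\ge1$ and $v\in\mathbb R^{JH}$, define the convex function

$$\Psi(v)=\sup_f\Big\{\langle v,f\rangle-\tfrac12\|f\|^2-5\sqrt H\,V(f)\Big\}.$$

**Lemma A.4.** *For standard normal $g\in\mathbb R^{JH}$, $\mathbb Ee^{\Psi(g)}\le e^{6J}$.*

*Proof.* Split the coordinates into $J$ blocks of length $H$. Let $u_j$ and $\gamma_j$ be $\sqrt H$ times the means of $f$ and $g$ on block $j$. Let $V_j(f)$ be the sum of absolute increments inside that block.

Each subsequence of $f$ with spacing $H$ has $V$-norm at most $V(f)$. Averaging them gives $V(u)\le\sqrt H\,V(f)$. Hence

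$$5\sqrt H\,V(f)\ge V(u)+4\sqrt H\sum_jV_j(f).$$

Split $f$ orthogonally into block means and centred parts. Then $\Psi(g)\le\Psi_0+\sum_{j=1}^J\Psi_j$, where

$$\Psi_0=\sup_u\{\langle\gamma,u\rangle-\tfrac12\|u\|^2-V(u)\},\qquad \Psi_j=\sup_f\{\langle g,f\rangle-\tfrac12\|f\|^2-4\sqrt H\,V_j(f)\},$$

and the second supremum is over mean-zero vectors on block $j$. These $J+1$ variables are independent.

Since $V(u)\ge V(\gamma)-2\|\gamma-u\|_1$ and $z^2/2-2|z|\ge-2$, we have $\Psi_0\le\frac12\|\gamma\|^2-V(\gamma)+2J$. Also $\int e^{-V(\gamma)}d\gamma=2^J\le(2\pi)^{J/2}$. Thus $\mathbb Ee^{\Psi_0}\le e^{2J}$.

Let $K_\ell$ be the set of mean-zero vectors on block $j$ with $V_j\le\ell/\sqrt H$. Summation by parts bounds $\sup_{K_\ell}\langle g,f\rangle$ by $\ell/\sqrt H$ times the largest absolute partial sum of the centred block of $g$. By Doob's inequality, that maximum has mean at most $3\sqrt H$.

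The McMullen–Vitale inequality (Vitale, 1996) states that, for compact $K$,

$$\mathbb E\exp\sup_{f\in K}\big(\langle g,f\rangle-\tfrac12\|f\|^2\big)\le\exp\mathbb E\sup_{f\in K}\langle g,f\rangle .$$

Therefore $\mathbb Ee^{\Psi_j}\le\sum_{\ell\ge1}e^{3\ell-4(\ell-1)}\le e^4$. Multiply the bounds. □

*Proof of Proposition A.3.* Put $Q=T^2$, $H=Qh$ and $J=\lceil T/h\rceil$. On seeing $a_t$, give round $t$ the next $n_t=\lceil Qa_t^2\rceil$ coordinates of $\mathbb R^{JH}$. Let $e_t$ be their indicator, scaled to unit length. The number $\tilde a_t=\sqrt{n_t/Q}\le1$ is within $1/T$ of $a_t$.

Let $\Pi_t$ project onto the orthogonal complement of $e_1,\dots,e_t$. For independent standard normal $g$ and $\theta\in\mathbb R^d$, put $r_i=y_i/3-\langle\theta,x_i\rangle$ and

$$Z_t=\mathbb E\exp\Big(\Psi\Big(\Pi_tg+\sum_{i\le t}r_ie_i\Big)-\frac12\sum_{i\le t}r_i^2\Big).$$

Define $Z_t(y)$ by replacing $y_t/3$ with $y$.

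*Validity.* Integrating over $y$ restores the Gaussian coordinate along $e_t$. Thus $\int Z_t(y)\,dy=\sqrt{2\pi}Z_{t-1}$, which says that $G_t$ has Gaussian mean 1. It is a mixture of exponentials of convex functions of $y$, so it is log-convex by Hölder's inequality. Hence (3) applies, and $Z_0\le e^{6J}$.

*Regret.* Let $f$ equal $m_t/(3\sqrt Q)$ on the coordinates of round $t$, and extend it constantly after round $T$. Then $\langle e_t,f\rangle=\tilde a_tm_t/3$ and $V(f)=V(m)/(3\sqrt Q)$. Insert this $f$ in the supremum defining $\Psi$ and integrate over $g$:

$$Z_T\ \ge\ e^{-\frac53\sqrt h\,V(m)}\ \mathbb E_\theta\exp\Big(-\frac12\sum_t(r_t-\tilde a_tm_t/3)^2\Big).$$

Apply (4), bounding its minimum at $\theta=\beta/3$. Replacing $\tilde a_t$ by $a_t$ changes each loss by at most $6/T$. Together with (3), this proves the inequality.

*Computation.* Let

$$\Phi(v)=\tfrac12\|v\|^2-\Psi(v)=\min_f\big\{\tfrac12\|v-f\|^2+5\sqrt H\,V(f)\big\}.$$

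Up to a known factor, $Z_t(y)$ is the integral of $\exp(-\Phi(u+\sum_ir_ie_i)-\frac12\|\theta\|^2)$ over $\theta$ and over $u$ in the range of $\Pi_t$.

The function $\Phi$ is convex, vanishes at 0, and is evaluated by a convex quadratic program. It is $10H\sqrt J$-Lipschitz and satisfies $\Phi(v)\ge5\sqrt H\|v\|_\infty-50JH^2$. The integrand is therefore log-concave, with polynomially bounded inner and outer scales.

Such an integral can be estimated to relative error $\delta$, with failure probability $\delta$, in time polynomial in these scales, the dimension and $1/\delta$ (Lovász & Vempala, 2006). Each prediction needs two integrals. They depend only on the data, so errors do not propagate. □

### A.5 A learner for pools of persistence τ

The learner has three parts. A slow gain and the contrast weights are held fixed within blocks, and a fast corrector works inside each block. The slow parts see only what a total-variation fit leaves of the residual, which limits the influence of any one break.

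Fix a large absolute constant $K$, and set

$$h=\lceil K\tau\Lambda\rceil,\qquad\lambda=K\sqrt\tau\,\Lambda,\qquad\kappa=\frac\lambda{36h},\qquad\delta=\frac\rho2 .$$

Then $\lambda\le h$ and $\lambda^2/h\ge K\Lambda/2$. Use blocks of length $h$; an incomplete last block costs $O(h)$. Within a block, $y$, $a$ and $X$ collect the labels, consensus values and contrast rows. Products of vectors are coordinatewise.

Round the comparator's gains to a grid of $O(1/\rho)$ points with spacing at most $\rho$, and its weights to spacing $1/T$. This costs $O(S)$ and leaves a finite class $\mathcal U$ with

$$\log|\mathcal U|\le C(S\Lambda+d\log2T).\tag{5}$$

**The fast corrector.** A block starts with slow values $\hat m\in[-1,1]$ and $\hat\beta\in[-1,1]^d$. The residual is $v=y-\hat ma-X\hat\beta\in[-3,3]^h$. The learner adds a prediction of $v_t$ to its slow prediction.

That prediction aggregates two experts. One predicts zero and has prior weight $1-\delta$. The other is the learner of Proposition A.3, restarted for the block, with horizon and parameter $h$, no contrasts, and labels $v/7$, scaled back.

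For bounded labels, the aggregating algorithm exceeds each expert's loss by at most $C\log(1/\text{prior weight})$ (Vovk, 2001). The block loss $F$ therefore satisfies

$$F\le\|v\|^2+C\delta,\qquad F\le\|v-af\|^2+C\sqrt h\,V(f)+C\Lambda\quad\text{for all }f\in[-7,7]^h.\tag{6}$$

These constants do not depend on $K$.

**The slow updates.** After the block, compute

$$\hat f=\arg\min_f\big\{\|v-af\|^2+\lambda V(f)\big\},\qquad z=v-a\hat f .$$

Clipping $f$ to $[-6,6]$ increases neither term, so $\|\hat f\|_\infty\le6$. Comparison with $f=0$ gives $\|z\|\le3\sqrt h$. Since $V$ is a norm, optimality gives

$$2\langle z,af\rangle\le\lambda V(f)\ \text{ for all }f,\quad\text{with equality at }\hat f.\tag{7}$$

Feed the slow learners the losses

$$\ell_1(u)=\frac\kappa4\Big\|(u-\hat m)a-\frac4\kappa z\Big\|^2,\qquad \ell_2(\beta)=\frac\kappa4\Big\|X(\beta-\hat\beta)-\frac4\kappa z\Big\|^2 .$$

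For the gain, use fixed share on the grid with switching probability $\delta$. For the weights, use continuous exponential weights on the cube. Both output their weighted mean. Run separate copies on odd and even blocks, so that the slow values of block $j$ are fixed at the end of block $j-2$.

We analyze exact predictions. Log-concave sampling approximates them in polynomial time, at a total expected cost $O(1)$.

**Lemma A.5 (one block).** *Let a comparator start the block at gain $u$ and have $S'$ breaks inside it. Put $p=(u-\hat m)a$ and $q=X(\beta-\hat\beta)$. The regret on the block is at most*

$$C\delta+3\lambda S'+2\langle z,p+q\rangle-\kappa\|p+q\|^2 .$$

*Proof.* We first show that

$$F\le\|z\|^2+\tfrac\lambda2V(\hat f)+C\delta.\tag{8}$$

If $\hat f=0$, this is the first bound in (6). Otherwise apply the second to $f=\hat f+\epsilon\hat f/V(\hat f)$, with $\epsilon=\lambda/(4h)\le1$. For large $K$ we have $C\sqrt h\le\lambda/2$. By (7),

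$$F\le\|z\|^2-\lambda\epsilon+h\epsilon^2+\tfrac\lambda2\big(V(\hat f)+\epsilon\big)+C\Lambda=\|z\|^2+\tfrac\lambda2V(\hat f)-\frac{\lambda^2}{16h}+C\Lambda .$$

For large $K$ the last two terms have a negative sum, which proves (8).

Write the comparator's gain in the block as $u+f^*$. Then $V(f^*)\le2S'$ and $\|f^*\|_\infty\le2$. Its residual is $z+D$, where $D=a\hat f-af^*-p-q$. By (7), its loss is at least

$$\|z\|^2+\lambda V(\hat f)-\lambda V(f^*)-2\langle z,p+q\rangle+\|D\|^2.\tag{9}$$

Finally, $\|af\|^2\le h\|f\|_\infty V(f)$ gives

$$\kappa\|p+q\|^2\le3\kappa\big(6hV(\hat f)+2hV(f^*)+\|D\|^2\big)\le\tfrac\lambda2V(\hat f)+\tfrac\lambda6V(f^*)+\|D\|^2 .$$

Subtract (9) from (8) and use this inequality. □

*Proof of Theorem 1(c).* For each block put $U=\|p\|^2+\|q\|^2$ and $W=U/4-\|p+q\|^2$. Summing Lemma A.5 over blocks bounds the regret against any member of $\mathcal U$ by

$$C(\lambda S+h)+\sum\Big(2\langle z,p\rangle-\frac\kappa4\|p\|^2\Big)+\sum\Big(2\langle z,q\rangle-\frac\kappa4\|q\|^2\Big)+\kappa\sum W.\tag{10}$$

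*The gain.* The first sum is the regret on the losses $\ell_1$. We have $\ell_1''\ge\kappa h/8$. By (7) with $f\equiv\pm1$, $|\ell_1'|\le\kappa h+\lambda$ on $[-1,1]$. Hence $\ell_1$ is $(c/\lambda)$-exp-concave.

Fixed share gives each grid sequence with at most $S$ switches a prior weight of at least $e^{-CS\Lambda}$. At learning rate $c/\lambda$, the first sum is thus at most $C\lambda S\Lambda$.

*The weights.* The second sum is the regret on the losses $\ell_2$. Each is a squared norm of an affine function and is at most $49h/\kappa$ on the cube. It is therefore $\kappa/(98h)$-exp-concave.

Continuous exponential weights has regret $O(\gamma^{-1}d\log2T)$ on $\gamma$-exp-concave losses (Hazan et al., 2007). The second sum is thus at most $C\tau^{3/2}\Lambda d\log2T$.

*The interaction.* Fix a comparator in $\mathcal U$. For block $j$, let $\mathbb E'$ condition on the history through block $j-2$. The slow values are then fixed. Since $h\ge\tau$, condition (1) gives $\mathbb E'W\le-\mathbb E'U/4$.

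Also $U\le8h$ and $|W|\le2U$, so $W^2\le32hU$. With $\theta=1/(128h)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields

$$\mathbb E'e^{\theta W}\le1-\tfrac\theta4\,\mathbb E'U+32h\theta^2\,\mathbb E'U=1 .$$

Iterating over the blocks of one parity gives $\mathbb E\exp(\theta\sum W)\le1$. Sum this over $\mathcal U$, apply Jensen's inequality, and add the two parities:

$$\mathbb E\max_{\mathcal U}\ \kappa\sum W\le256\,\kappa h\log|\mathcal U|\le C\lambda(S\Lambda+d\log2T),$$

by (5). Substituting the three bounds in (10), and using $\Lambda\le C\log2T$, completes the proof. □

### A.6 Proof of Corollary 4

Take the comparator of Lemma A.1, on the event that it has at most $S$ breaks. Set $\varepsilon_t=1$ exactly at those breaks.

The filter computes the Gaussian predictive means and variances for covariance $I+\Gamma$, where

$$\Gamma_{it}=\Big(T^2+\sum_{j<\min(i,t)}\varepsilon_j\Big)\langle z_i,z_t\rangle .$$

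Factorizing the Gaussian density gives $\prod_ts_t=\det(I+\Gamma)$ and

$$\sum_t\frac{(y_t-\tilde y_t)^2}{s_t}=\min_u\Big\{\sum_t(y_t-\langle u_t,z_t\rangle)^2+\frac{\|u_1\|^2}{T^2}+\sum_t\|u_{t+1}-u_t\|^2\Big\},$$

where the path $u$ may move only when $\varepsilon_t=1$. The path $u_t=(m_t^*,T\beta^*)$ bounds this minimum by $L_T(m^*,\beta^*)+1+d+4S$.

The clipped loss in round $t$ is at most both $(y_t-\tilde y_t)^2$ and 4. Averaging these with weights $1/s_t$ and $1-1/s_t$ bounds it by $(y_t-\tilde y_t)^2/s_t+4\log s_t$.

The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Split $\Gamma$ into three parts:

- The initial covariance has rank at most $d+1$ and trace at most $2T^3$. It contributes $O(d\log2T)$.
- Inflation of the contrasts has trace at most $S/T$. It contributes at most 1.
- Inflation of the consensus is $EMM^\top E^\top$. The columns of $E$ indicate the segments following the breaks, of lengths $n_j$, and $M$ is the lower triangular matrix of ones. Since $\det M=1$, Hadamard's inequality gives a contribution
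$$\log\det(M^{-\top}M^{-1}+E^\top E)\le\sum_j\log(2+n_j)\le CS\Lambda .$$

The best schedule therefore has loss at most $L_T(m^*,\beta^*)+CS\Lambda+o(T)$. The exceptional event adds $o(T)$ in expectation. By Lemmas 3 and A.1, the learner's expected regret against that schedule is at least $S(c\rho^{-1/3}-C\Lambda)-o(T)$. For small $\rho$, the first term dominates. □
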